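# Hierarchy Width Determines the Mixing Time of Gibbs Sampling on Factor Graph Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa, Zhang, Olukotun and Ré bounded the mixing time of Gibbs sampling by an exponential in the hierarchy width of the factor graph. On general graphs this bound can be loose. We ask whether it can be loose on a factor graph template, and show that it cannot. For every template and dataset, at large enough constant weights, the worst-case mixing time is exponential in the hierarchy width. With $n$ objects per class the width is $\Theta(n^\alpha)$, for an integer $\alpha$ that can be read off the template. So a template mixes rapidly for all bounded weights exactly when $\alpha=0$. A second integer $\omega\le\alpha$ governs approximate inference by arbitrary algorithms. Time $\exp(O(n^\omega\log n))$ suffices, and the exponent $\omega$ is optimal under the randomized exponential time hypothesis.

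## 1 Introduction

We consider Gibbs sampling on factor graphs that are generated from a template. A template is a short list of rules, and a dataset turns each rule into many factors. One would like to tell from the rules alone how long the sampler can take.

De Sa et al. [9] gave a sufficient condition. They defined the *hierarchy width* $h$ of a factor graph and proved that the mixing time is at most $\exp(O(hM))$ times a polynomial, where $M$ is the largest factor weight. They also showed that *hierarchical* templates have bounded width on every dataset.

This leaves the other templates open. Large width need not mean slow mixing. A cycle on $N$ Boolean variables has width about $\log_2N$, so the bound above is $N^{O(M)}$, while the true mixing time is $e^{O(M)}N^{O(1)}$ [5, 17]. It is natural to hope that some templates also behave better than their width suggests.

We show that, in the worst case over instances, none does. The reason is symmetry. The factors of a template fall into boundedly many orbits under renaming of objects, and so do the pairs of factors. We prove that in any factor graph with this much symmetry, large hierarchy width forces a bottleneck of proportional size.

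Our contributions are the following.

- We prove a converse to the hierarchy width bound for symmetric factor graphs, with no restriction on the arity of the factors.
- We assign every template an integer $\alpha$. If $\alpha=0$, Gibbs sampling mixes in polynomial time. Otherwise its worst-case mixing time is $\exp(\Theta(n^\alpha))$, up to a factor $\log n$ in the exponent under ratio semantics.
- We find the corresponding exponent $\omega$ for arbitrary algorithms. This separates the templates that are hard for Gibbs sampling from those that are hard for every method.

### 1.1 Related Work

Other structural upper bounds for Gibbs sampling use cutwidth [5, 17] or treewidth and separators [7]. For large factors with small weights, Barvinok [3] obtains approximation algorithms. Slow mixing is known for particular symmetric models, such as the linear voting model [9] and exponential random graphs [6]. We know of no earlier lower bound that applies to every template.

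The closest classification results concern exact inference in probabilistic databases. Dalvi and Suciu [8] proved a dichotomy for unions of conjunctive queries. Jha and Suciu [15] showed that the *inversion-free* queries are those with small ordered decision diagrams, and Amarilli, Bourhis and Senellart [1] related these queries to bounded tree-depth. Our condition $\alpha=0$ is an analog of inversion-freeness. Those papers do not treat mixing times.

Several of our tools are borrowed. Averaging shortest paths over a symmetry group is the method of Babai and Szegedy [2]. Our priors come from Edmonds's greedy algorithm for submodular functions [12]. Our inference algorithm combines recursive conditioning [10] with nested importance sampling [18]. Proving tight hardness by embedding arbitrary sparse graphs follows Marx [16].

## 2 Main Result

This section treats factor graphs in general. We start with an example, recall the known upper bound, and then state the matching lower bound.

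A factor graph has $N$ variables, each with finitely many values, and a set of factors. A factor $f$ is a real function of the variables in its *scope*. Its *weight* is $\max f-\min f$. A world $x$ has probability
$$\pi(x)=\frac1Z\exp\Big(\sum_v p_v(x_v)+\sum_f f(x)\Big).$$
The *priors* $p_v$ are arbitrary and are not counted as factors. For a Boolean variable we write the prior as $p_vx_v$. The *skeleton* is the list of scopes. The Gibbs sampler resamples a uniformly random variable at each step.

**Definition 1 (Mixing Time).** The mixing time $t_{\rm mix}$ is the least $t$ such that, from every starting world, the law after $t$ steps is within total variation distance $1/4$ of $\pi$.

### 2.1 Row–Column Example

Let $A$ be an $n\times n$ matrix of Boolean variables, with energy
$$-\beta\sum_i\max_jA_{ij}-\beta\sum_j\max_iA_{ij}+\sum_{i,j}p_{ij}A_{ij}.$$
With only the row factors, or only the column factors, this model mixes rapidly. With both, each variable still lies in only two factors.

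Now take a 3-regular bipartite expander between rows and columns. Give its edges prior $2\beta/3$, and give all other entries a very negative prior. Each row or column then contributes $0$ if its three edges agree, and at most $-\beta/3$ otherwise. To move from no edges to all edges, the sampler must cross a world in which $\Omega(n)$ rows and columns disagree. For large $\beta$ this takes time $\exp(\Omega(n))$.

Our main theorem finds such an expander in every symmetric skeleton of large width.

### 2.2 Hierarchy Width

The *line graph* of a skeleton has the factors as nodes. Two factors are adjacent when their scopes meet.

**Definition 2 (Hierarchy Width [9]).** The *tree-depth* of a graph $\Gamma$ is $0$ if $\Gamma$ has no nodes. It is $1+\min_u\mathsf{td}(\Gamma-u)$ if $\Gamma$ is connected, and the maximum over the components otherwise. The *hierarchy width* of a skeleton is the tree-depth of its line graph.

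Tree-depth is monotone under subgraphs, and $\mathsf{td}(\Gamma)\le|X|+\mathsf{td}(\Gamma-X)$ for every set $X$ of nodes [19]. The row–column model has hierarchy width $n+1$.

The following is the main theorem of [9], adapted to allow arbitrary priors.

**Statement 1.** *If the hierarchy width is $h$ and every factor has weight at most $M$, then $t_{\rm mix}\le6N^2e^{2hM}$.*

### 2.3 Symmetric Factor Graphs

**Definition 3 (Rank).** A graph has *rank at most $R$* if it comes with a group of automorphisms that has at most $R$ orbits on ordered pairs of nodes.

We identify an assignment to Boolean variables with the set of variables equal to $1$.

**Definition 4 (Clause-Like Function).** A set function $F$ is *clause-like* if it is submodular, $F(\emptyset)=0$, and
$$F(\{u\})+F(\{v\})-F(\{u,v\})\ge\tfrac14\qquad\text{for all }u\ne v.$$

The disjunction of any number of variables is clause-like.

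**Theorem 1 (Exponential Mixing Time).** *There are absolute constants $c,C>0$ with the following property. Consider a skeleton of hierarchy width $h$ whose scopes have size at least two and whose line graph has rank at most $R$. Let the variables be Boolean, and let each factor be $-\beta F_f$, where $F_f$ is clause-like on the scope of $f$ and $\beta\ge CR^3$. Then there are priors for which*
$$t_{\rm mix}\ge\exp(c\beta h/R^3).$$

Symmetry of single factors would not be enough, as the cycle shows.

We outline the proof, which is in Appendix A. The first step locates a part of the line graph that accounts for its width.

**Definition 5 (Cell).** A *cell* is a connected component of the subgraph induced by a union of orbits of nodes. The *thickness* of a cell $\mathcal C$ is the least size of a nonempty set $\mathcal C\cap O$, where $O$ is an orbit.

**Lemma 1 (Cells).** *Let $\Gamma$ have rank at most $R$, and let $\mathcal C$ be a cell of thickness $m$.*

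1. *A group element that maps some node of $\mathcal C$ into $\mathcal C$ preserves $\mathcal C$. Shortest paths in $\mathcal C$ have at most $R$ nodes.*
2. *Fix an orbit $O$ that meets $\mathcal C$. Join two independent uniform nodes of $\mathcal C\cap O$ by a uniformly random shortest path in $\mathcal C$. Each node lies on this path with probability at most $R/m$.*
3. *If $m^*$ is the largest thickness of a cell, then $m^*/(2R)\le\mathsf{td}(\Gamma)\le Rm^*$.*

The second step routes an expander through a thick cell. A *test* is a triple $(f,u,v)$, where $u\ne v$ lie in the scope of $f$. A world *fails* the test if $x_u\ne x_v$.

**Lemma 2 (Tests).** *There is an absolute constant $C_1$ with the following property. Suppose that all scopes have size at least two, and that the line graph has rank at most $R$ and a cell of thickness $m$. Then there are a set $W$ of at most $C_1Rm$ variables, pairs $z_i\ne z_i'$ in $W$ for $1\le i\le m$, and a multiset of tests on variables of $W$, such that:*

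1. *each factor has at most $C_1R^2$ tests;*
2. *with $Y(x)=\sum_i(x_{z_i}+x_{z_i'})$, every Boolean world with $m/2\le Y(x)\le3m/2$ fails at least $m/C_1$ tests.*

The third step uses priors to turn a factor into a penalty for failing a test. The other variables in its scope do no harm, however many there are.

**Lemma 3 (Compensation).** *Let $F$ be clause-like on a set $A$. There is a linear function $\ell$ such that $F-\ell$ is nonnegative and vanishes at $\emptyset$ and at $A$.*

*Given $u\ne v$ in $A$, put $\delta=F(\{u\})+F(\{v\})-F(\{u,v\})$. Then $\ell$ can be chosen so that $F-\ell\ge\delta/2$ on every set containing exactly one of $u,v$, with equality if $A=\{u,v\}$.*

## 3 Factor Graph Templates

We follow the formulation of [9]. A *template factor* $\phi$ has a list of *terms*, such as $A(\hat x,y)$. Each term applies a *template variable* to *object symbols* of specified classes. The symbols are divided into *head* symbols, written with hats, and *body* symbols. Every symbol occurs in some term.

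A *dataset* is a nonempty finite set of objects for each class. It gives one variable for each template variable and tuple of objects. It gives one factor for each $\phi$ and each assignment $a$ to the head symbols, namely
$$w_\phi(a)\;g\Big(\sum_b\phi_{a,b}(x)\Big).$$
Here $b$ runs over assignments to the body symbols, and $\phi_{a,b}\in[-1,1]$ is a function of the variables that the terms name under $(a,b)$. The scope consists of all variables named in this way. The number of values of a variable is bounded.

*Logical* semantics has $g(t)=\operatorname{sgn}t$. *Ratio* semantics has $g(t)=\operatorname{sgn}(t)\log(1+|t|)$. *Linear* semantics has $g(t)=t$. In the linear case the sum splits into separate factors, so we put every symbol in the head.

An *instance* consists of a dataset, weights, priors and functions $\phi_{a,b}$. In [9] the function is the same for all $(a,b)$. A choice among finitely many functions can be expressed there by one more term, fixed by evidence.

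Our upper bounds hold for all instances. Our main lower bound needs only the *clause instance*. In it the variables are Boolean, every $\phi_{a,b}$ is the disjunction of its terms, and every weight is $-\beta$. Only its priors vary.

**Theorem 2 (Tightness for Templates).** *For every template there are constants $c,C>0$ with the following property. Let $\beta\ge C$, and take any dataset. Let $h$ be the hierarchy width of its skeleton, and let $n\ge2$ bound the class sizes.*

1. *Every instance with weights in $[-\beta,\beta]$ has $t_{\rm mix}\le6N^2\exp(4\beta h)$. If ratio semantics is used, the exponent becomes $C\beta h\log n$.*
2. *For suitable priors, the clause instance has $t_{\rm mix}\ge\exp(c\beta(h-C))$.*

The priors in part 2 can be large. This is avoidable if the clauses may vary.

**Statement 2.** *The lower bound of Theorem 2 also holds for an instance with weights in $[-\beta,\beta]$ and priors in $[-C\beta,C\beta]$, in which each $\phi_{a,b}$ is a possibly empty disjunction of literals.*

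### 3.1 The Mixing Exponent

It remains to find the width. The *support* of a factor is the set of objects in its head assignment. The support of a variable is the set of its arguments. For a nonempty set $P$ of factors or variables, define its *kernel* and *excess* by
$$K(P)=\bigcap_{u\in P}\operatorname{supp}u,\qquad \operatorname{ex}(P)=\min_{u\in P}|\operatorname{supp}u\setminus K(P)|.$$

**Definition 6 (Mixing Exponent).** The *mixing exponent* $\alpha$ of a template is the largest excess of a connected set in the line graph, over all datasets.

**Theorem 3 (Dichotomy).** *With $n$ objects in each class, the hierarchy width is $\Theta(n^\alpha)$. Consequently:*

1. *If $\alpha=0$, Gibbs sampling mixes in polynomial time for all bounded weights.*
2. *If $\alpha\ge1$ and $\beta$ is a large enough constant, the worst mixing time with weights in $[-\beta,\beta]$ is $\exp(\Theta(n^\alpha))$. If ratio semantics is used, it lies between $\exp(\Omega(n^\alpha))$ and $\exp(O(n^\alpha\log n))$.*

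Hierarchical templates have $\alpha=0$. Here we read their definition as it is used in the proof in [9]: the head symbols come first, in the same order, in every term. The requirement that they come first matters. The row–column template $\phi_1(A(\hat x,y)),\ \phi_2(A(x,\hat y))$ satisfies the literal wording of the definition in [9], but has $\alpha=1$.

### 3.2 The Inference Exponent

When Gibbs sampling is slow, another algorithm may be fast, because it can enumerate the values of a few important variables. The *incidence graph* has both variables and factors as nodes, and joins each factor to the variables in its scope.

**Definition 7 (Inference Exponent).** The *inference exponent* $\omega$ of a template is the largest excess of a connected set in the incidence graph, over all datasets.

We state the result for the partition function $Z$, since marginals are ratios of partition functions. We count arithmetic operations at unit cost.

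**Theorem 4 (Approximate Inference).** *Every template has $\omega\le\alpha$. Consider instances with $n$ objects per class and weights bounded by a constant $\beta$.*

1. *There is a randomized algorithm that, with probability $3/4$, estimates $Z$ to relative error $\varepsilon$ in time $\varepsilon^{-2}\exp(O(n^\omega\log n))$.*
2. *Suppose $\omega\ge1$ and $\beta$ is large enough. No randomized polynomial-time algorithm estimates $Z$ within a factor $2$ unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, none does so in time $\exp(n^{\omega-\eta})$, for any fixed $\eta>0$.*

So there are three kinds of template. If $\alpha=0$, Gibbs sampling is efficient. If $\alpha>\omega=0$, it is not, but another algorithm is. If $\omega>0$, no algorithm is, unless $\mathsf{NP}=\mathsf{RP}$.

Both exponents can be found without instantiating the template. For $j\ge0$, keep the template factors with at least $j$ head symbols, and mark their symbols by these rules:

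- (a) Mark every body symbol.
- (b) Mark every symbol that is missing from some term of its template factor.
- (c) If two terms use the same template variable, and the symbol in some position of one is marked, mark the symbol in that position of the other. Repeat until nothing changes.

Let $k_j(\phi)$ be the number of unmarked symbols of $\phi$.

**Statement 3.** *Suppose that no term repeats a symbol. Then $\alpha$ is the maximum of $j-k_j(\phi)$ over all $j$ and all $\phi$ with at least $j$ head symbols. The same formula gives $\omega$ if terms with fewer than $j$ arguments are deleted before marking. In particular, both exponents can be computed in polynomial time.*

## 4 Examples

Statement 3 gives the following values.

| Model | Template | $\alpha$ | $\omega$ |
|---|---|---|---|
| Voting, logical or ratio | $\phi(Q,T(x))$ | 0 | 0 |
| Symmetric relation | $\phi(A(\hat x,\hat y),A(\hat y,\hat x))$ | 0 | 0 |
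| Voting, linear | $\phi(Q,T(\hat x))$ | 1 | 0 |
| Linear voting by $k$-tuples | $\phi(Q,T(\hat x_1,\dots,\hat x_k))$ | $k$ | 0 |
| Row–column | $\phi_1(A(\hat x,y)),\ \phi_2(A(x,\hat y))$ | 1 | 1 |
| Non-hierarchical example of [9] | $\phi(A(z),B(\hat x),Q(\hat x,y))$ | 1 | 1 |
| Friends and smokers | $\phi(S(\hat x),S(\hat y),F(\hat x,\hat y))$ | 2 | 1 |
| Transitivity | $\phi(A(\hat x,\hat y),A(\hat y,\hat z),A(\hat x,\hat z))$ | 3 | 2 |

The symmetric relation is not hierarchical, but it mixes rapidly. For voting, passing from linear to logical semantics lowers $\alpha$, as [9] found. For the row–column template the same change raises $\alpha$, since under linear semantics its variables are independent.

## 5 Conclusion

On templates, hierarchy width determines the worst-case mixing time of Gibbs sampling, and its order of growth is given by a syntactic integer. Three things remain open. Our bounds for ratio semantics differ by a factor $\log n$ in the exponent. Our lower bounds require sufficiently large constant weights. Finally, we take the worst case over factor functions, so a template with $\alpha\ge1$ may still mix rapidly for particular functions other than clauses.

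## A Proof of Theorem 1

We first derive the theorem from Lemmas 1–3, and then prove the lemmas.

### A.1 Main Proof

We may assume $h\ge1$. By Lemma 1 there is a cell of thickness $m\ge h/R$. Take $W$, $Y$ and the tests from Lemma 2.

**The priors.** Restrict each $F_f$ to subsets of $W\cap\operatorname{scope}(f)$. Lemma 3 gives a linear function for each test of $f$. Let $\ell_f$ be their average. If $f$ has no test, let $\ell_f$ be any function from the first part of that lemma. Give $v\in W$ the prior $\beta\sum_f\ell_f(\{v\})$, summing over the factors that contain $v$.

A world $S\subseteq W$ now has energy $-\beta U(S)$, where
$$U(S)=\sum_f(F_f-\ell_f)(S\cap\operatorname{scope}(f)).$$
All the summands are nonnegative, and $U(\emptyset)=U(W)=0$. Each failed test contributes at least $1/(8C_1R^2)$.

Let $\mathcal M$ be the set of worlds with $m/2\le Y\le3m/2$. Every $S\subseteq W$ in $\mathcal M$ has
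$$U(S)\ge U_0:=\frac{m}{8C_1^2R^2}.$$
Give the variables outside $W$ a prior so negative that the worlds not contained in $W$ have total unnormalized mass at most $e^{-\beta U_0}$. Then
$$\frac{\pi(\mathcal M)}{\pi(\emptyset)}=\frac{\pi(\mathcal M)}{\pi(W)}\le\varepsilon:=2^{C_1Rm+1}e^{-\beta U_0},$$
where $\pi(\emptyset)$ and $\pi(W)$ are the probabilities of those two worlds.

**The bottleneck.** Since $z_i\ne z_i'$, one step changes $Y$ by at most $m$. So the sampler cannot leave either of the sets $\{Y<m/2\}$ and $\{Y>3m/2\}$ without entering $\mathcal M$. One of these sets has probability at most $1/2$. Start the sampler at the world $x_0\in\{\emptyset,W\}$ that lies in it.

By stationarity, the chance of being in $\mathcal M$ at any given time is at most $\pi(\mathcal M)/\pi(x_0)\le\varepsilon$. The total variation distance at time $t$ is therefore at least $1/2-t\varepsilon$, and $t_{\rm mix}\ge1/(4\varepsilon)$. If $\beta\ge CR^3$ with $C$ large, then
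$$\log t_{\rm mix}\ge\frac{\beta m}{8C_1^2R^2}-(C_1Rm+3)\ge\frac{\beta m}{16C_1^2R^2}\ge\frac{\beta h}{16C_1^2R^3}.\qquad\blacksquare$$

### A.2 Proofs of Lemmas

**Proof of Lemma 1.** *Part 1.* The group permutes the components of the subgraph induced by a union of orbits. This gives the first claim. Hence two pairs of nodes of $\mathcal C$ in the same orbit are at the same distance in $\mathcal C$. So at most $R$ distances occur, counting $0$.

*Part 2.* The law of the path is invariant under the stabilizer of $\mathcal C$. By part 1, the stabilizer is transitive on each nonempty set $\mathcal C\cap O'$, for $O'$ an orbit. The nodes of such a set are therefore equally likely to lie on the path. There are at least $m$ of them, and their probabilities sum to at most $R$.

*Part 3.* We show by induction that a cell meeting $k$ orbits has tree-depth at most $km^*$. Delete its smallest nonempty intersection with an orbit. This removes at most $m^*$ nodes, and the remaining components are cells meeting fewer orbits. The components of $\Gamma$ are cells, and there are at most $R$ orbits of nodes. So $\mathsf{td}(\Gamma)\le Rm^*$.

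For the lower bound, let $\mathcal C$ have thickness $m^*$, and let $O$ meet it. Delete a node that attains the minimum in Definition 2. If some remaining component contains more than half of $\mathcal C\cap O$, repeat in that component. This ends with a set $X$ of at most $\mathsf{td}(\mathcal C)$ deleted nodes, such that no component of $\mathcal C-X$ contains more than half of $\mathcal C\cap O$. The path of part 2 then meets $X$ with probability at least $1/2$. So $|X|R/m^*\ge1/2$. ∎

**Proof of Lemma 2.** We use the standard existence of expanders. There are constants $d\ge2$ and $0<\eta\le1$ such that, for every $m$, some graph on $\{1,\dots,m\}$ has degrees at most $d$ and at least $\eta|I|$ edges leaving each set $I$ with $|I|\le m/2$.

Let $\mathcal C$ be the cell and $O$ an orbit meeting it. Choose independent uniform factors $t_1,\dots,t_m\in\mathcal C\cap O$. For each expander edge $ij$, independently choose a uniform shortest path in $\mathcal C$ from $t_i$ to $t_j$. Also regard each $t_i$ as a one-node path. There are at most $dm$ paths in all.

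Let $k_f$ be the number of paths through $f$. Each path shares an index with at most $2d+1$ paths, including itself, and is independent of each of the others. By Lemma 1,
$$\mathbf E\sum_fk_f^2\le dm\Big((2d+1)R+dm\cdot\frac{R^2}m\Big)\le4d^2R^2m.$$
Fix an outcome that satisfies this bound.

Choose $z_i\ne z_i'$ in the scope of $t_i$, and create the test $(t_i,z_i,z_i')$. For the path $f_0,\dots,f_r$ of an edge $ij$, put $v_0=z_i$ and $v_{r+1}=z_j$. For $1\le s\le r$, let $v_s$ be a variable shared by $f_{s-1}$ and $f_s$. Create the test $(f_s,v_s,v_{s+1})$ whenever $v_s\ne v_{s+1}$. Let $W$ be the set of tested variables, so $|W|\le2dRm$.

Suppose $m/2\le Y(x)\le3m/2$. If fewer than $m/4$ of the tests $(t_i,z_i,z_i')$ fail, then the number of $i$ with $x_{z_i}=1$ lies between $m/8$ and $7m/8$. At least $\eta m/8$ edges $ij$ then have $x_{z_i}\ne x_{z_j}$, and each has a failed test on its path. In either case at least $\eta m/8$ tests fail.

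Finally, discard the tests of all factors with $k_f>64d^2R^2/\eta$. By the bound on $\sum_f k_f^2$, at most $\eta m/16$ tests are lost. ∎

**Proof of Lemma 3.** Order $A$ as $y_1,y_2,\dots$, and let $A_i=\{y_1,\dots,y_i\}$. Define $\ell(\{y_i\})=F(A_i)-F(A_{i-1})$. Then $\ell(A)=F(A)$. For any $S$,
$$F(S)=\sum_{y_i\in S}\big(F(S\cap A_i)-F(S\cap A_{i-1})\big)\ge\ell(S),$$
by submodularity applied to each summand.

Suppose $y_1=u\notin S$ and $y_2=v\in S$. The summand for $v$ then exceeds $\ell(\{v\})$ by exactly $\delta$. Averaging this $\ell$ with the one obtained by exchanging $u$ and $v$ proves the lemma. ∎

## B Proofs of Other Results

**Proof of Statement 1.** We follow the induction of [9], using the perturbation argument of Holley and Stroock [13]. Let $\tau(\pi)$ be the least constant such that
$$\operatorname{Var}_\pi\psi\le\tau(\pi)\sum_v\mathbf E_\pi\operatorname{Var}(\psi\mid x_{-v})\qquad\text{for all }\psi.$$
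A single variable with any prior has $\tau\le1$. For a product of two distributions, $\tau$ is at most the larger of the two constants, by the Efron–Stein inequality.

The variance is $\min_c\mathbf E(\psi-c)^2$. Each summand on the right is the same minimum, taken over functions $c(x_{-v})$. So adding one factor of weight $M$ multiplies $\tau$ by at most $e^M$. Induction on Definition 2 gives $\tau\le e^{hM}$. The transition matrix is an average of orthogonal projections, so its absolute spectral gap is at least $\gamma=e^{-hM}/N$.

The factors containing a variable form a clique in the line graph, so there are at most $h$ of them. Let $\lambda_v\propto e^{p_v}$. Every conditional probability of $x_v$ is then within a factor $e^{hM}$ of $\lambda_v(x_v)$. In particular $\pi(x)\ge e^{-hMN}\prod_v\lambda_v(x_v)$.

With probability at least $7/8$, every variable is updated in the first $\lceil N\log8N\rceil$ steps. Condition on any such sequence of updated variables. By considering the last update of each, the resulting law $\mu$ satisfies $\mu(x)\le e^{hMN}\prod_v\lambda_v(x_v)$. So $\mu/\pi\le e^{2hMN}$.

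After $t$ further steps the distance is at most $\frac12e^{hMN-\gamma t}$. Therefore
$$t_{\rm mix}\le\lceil N\log8N\rceil+\lceil Ne^{hM}(hMN+\log4)\rceil\le6N^2e^{2hM}.\qquad\blacksquare$$

## C Proofs of Factor Graph Template Results

Constants in this section may depend on the template. The class-preserving permutations of the objects act on the line graph and on the incidence graph. The orbit of a pair of nodes is determined by their template factors or template variables, and by which of their objects coincide. So both graphs have rank $R=O(1)$ on every dataset.

**Proof of Theorem 2.** Factor weights are at most $2\beta$ under logical or linear semantics, and $O(\beta\log n)$ under ratio semantics. Part 1 follows from Statement 1.

In the clause instance a factor is $-\beta F$, with $F(S)=g(\operatorname{cov}(S))$. Here $\operatorname{cov}(S)$ counts the body assignments whose clause meets $S$. This count is monotone and submodular, and $g$ is concave and nondecreasing on the nonnegative integers. So $F$ is submodular.

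For $u\ne v$ in the scope, let $s=\operatorname{cov}(\{u\})\ge1$ and $t=\operatorname{cov}(\{v\})\ge1$. The quantity in Definition 4 equals $1$ under logical or linear semantics. Under ratio semantics it is at least
$$\log\frac{(1+s)(1+t)}{1+s+t}\ge\log\frac43>\frac14.$$
So $F$ is clause-like.

A factor with scope $\{v\}$ has its support inside that of $v$, so each variable has $O(1)$ such factors. They can be absorbed into the priors. They do not connect different variables, so they can be deleted last in Definition 2, and omitting them lowers the width by $O(1)$. Apply Theorem 1 to the remaining factors. ∎

The next proof, and the last one, use the following operation. To *restrict* a factor to a subset $A$ of its scope, choose for each $v\in A$ one body assignment that names $v$. For each chosen $b$, let $\phi_{a,b}$ be the disjunction of the variables of $A$ that it names. Let the other $\phi_{a,b}$ be zero. As above, the resulting $F$ is clause-like on $A$. It is also monotone and at most $|A|$.

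**Proof of Statement 2.** In Appendix A.1, restrict each factor to its own tested variables, of which there are $O(1)$. Each $\ell_f$ then has nonnegative coefficients, whose sum is at most some constant $C_2$.

We may also negate all the literals of a factor. The penalty becomes $F_f-\ell_f$ evaluated at the complement, which has the same properties. Up to an additive constant, the factor's contribution to the priors changes sign.

The Beck–Fiala theorem [4] says that vectors of $\ell^1$-norm at most $1$ can be given signs so that their sum has $\ell^\infty$-norm at most $2$. So we can make all priors at most $2C_2\beta$ in absolute value. No factor depends on the variables outside $W$, so give them prior $0$. The sampler projected to $W$ is a Markov chain, and the bottleneck argument applies to it. ∎

**Lemma 4.** *Take $n$ objects per class. Let $\Gamma$ be the line graph and $\kappa=\alpha$, or the incidence graph and $\kappa=\omega$.*

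1. *For large $n$ there are a cell $\mathcal C$ and a set $K$ of $O(1)$ objects such that every node of $\mathcal C$ has at least $\kappa$ objects outside $K$, and every permutation fixing $K$ pointwise preserves $\mathcal C$.*
2. *The largest thickness of a cell and $\mathsf{td}(\Gamma)$ are both $\Theta(n^\kappa)$.*

*Proof.* Adding objects preserves adjacency, so for large $n$ there is a connected set $P$ of excess $\kappa$. Let $K=K(P)$. Among the nodes with support of size at least $|K|+\kappa$, let $\mathcal C$ be the component containing $P$. It is a cell, and each of its nodes has at least $\kappa$ objects outside $K$.

Let $o\ne o'$ be objects of one class outside $K$. Some $u\in P$ omits $o$, and some $u'\in P$ omits $o'$. Choose a third object $o''$ of that class outside both supports. The transposition $(o\,o'')$ fixes $u$, and $(o'\,o'')$ fixes $u'$. By Lemma 1 both preserve $\mathcal C$, and hence so does $(o\,o')$. Such transpositions generate the permutations fixing $K$. This proves part 1.

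By part 1, every node of $\mathcal C$ has at least $(n-O(1))^\kappa$ images in $\mathcal C$. So $\mathcal C$ has thickness $\Omega(n^\kappa)$.

Conversely, any cell $\mathcal C'$ is connected, so it has a node $u$ with at most $\kappa$ objects outside $K(\mathcal C')$. The nodes of $\mathcal C'$ in the orbit of $u$ have supports of the same size, all containing $K(\mathcal C')$. There are $O(n^\kappa)$ such supports, and $O(1)$ nodes for each. Lemma 1 now gives part 2. ∎

**Proof of Theorem 3.** Combine Lemma 4 for the line graph with Theorem 2. The number $N$ of variables is polynomial in $n$. ∎

**Proof of Statement 3.** We treat both exponents together. For $\omega$, "term" means a term that was not deleted. The claimed maximum is nonnegative, as we see by taking $j$ to be the number of head symbols of $\phi$.

*Upper bound.* Let $P$ be connected, with at least two nodes. Let $j$ be the least number of head symbols of a factor in $P$, or of arguments of a variable in $P$.

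An unmarked symbol is a head symbol and occurs in every term of its template factor. By rule (c), an object assigned to an unmarked symbol of a factor is also assigned to an unmarked symbol of the next factor on any path in $P$. So all such objects lie in $K(P)$.

If a factor of type $\phi$ attains $j$, it has at most $j-k_j(\phi)$ objects outside $K(P)$. If a variable attains $j$, the same bound holds with $\phi$ the type of an adjacent factor in $P$.

*Lower bound.* Fix $j$ and take a large dataset. Consider a kept template factor, an assignment of distinct objects to its symbols, and a marked symbol with object $o$. We claim that some path leads from this factor to one whose support omits $o$, through nodes with supports of size at least $j$. We use induction on the time of marking.

- Under rule (a), the factor already omits $o$.
- Under rule (b), replace $o$ by a new object. The two factors share the variable named by a term that misses the symbol.
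- Under rule (c), the symbol's term names a variable with distinct arguments. The other term repeats no symbol, so some injective assignment makes it name the same variable. This assignment gives $o$ to a symbol marked earlier.

Now start from one injective assignment of $\phi$, and take the union of these paths over its marked symbols. This set is connected, its supports have size at least $j$, and its kernel has size at most $k_j(\phi)$. ∎

**Proof of Theorem 4.** Deleting factors as in Definition 2 leaves isolated variables. So the incidence graph has tree-depth at most $h+1$, and Lemma 4 gives $\omega\le\alpha$.

*Part 1.* Let $\mu$ be a positive measure of total mass $Z_\mu$. A *weighted sample* for $\mu$ is a random pair $(x,\rho)$ with $\rho>0$ and $\mathbf E[\rho\,\mathbf 1\{x=y\}]=\mu(y)$ for every $y$. Its *spread* is $\mathbf E\rho^2/Z_\mu^2$. We use four operations.

- *Product.* Concatenate independent samples and multiply their weights. This samples the product measure, and the spreads multiply.
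- *Reweighting.* Multiply $\rho$ by $e^{\psi(x)}$. This samples $e^\psi\mu$, and multiplies the spread by at most $e^{2(\max\psi-\min\psi)}$.
- *Sum.* Given samples for $\mu_1,\mu_2,\dots$, pick one with probability proportional to its weight, and give it the total weight. This samples $\sum_i\mu_i$. By Minkowski's inequality, the spread is at most the largest input spread.
- *Averaging.* Sum $T$ independent copies of spread $\sigma$ and divide the weight by $T$. The spread becomes $1+(\sigma-1)/T$.

Let $Q=n^{O(1)}$ be the number of nodes of the incidence graph. Let $m^*=O(n^\omega)$ be the largest thickness of its cells, and let $M=O(\log n)$ bound the factor weights.

We define a recursive procedure. Its input is a cell $\mathcal C$, together with values for the variables outside $\mathcal C$ that its factors use. It returns a sample of spread at most $1+1/Q$ for the measure defined by the factors and priors of $\mathcal C$.

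Let $X$ be the smallest nonempty intersection of $\mathcal C$ with an orbit, so $|X|\le m^*$. It consists only of factors or only of variables. The components of $\mathcal C-X$ are cells, and the product of their recursive samples has spread at most $e$.

- If $X$ consists of factors, form this product and reweight by their sum.
- If $X$ consists of variables, form the product for each assignment to $X$. Multiply by the prior weight of the assignment, and apply the sum operation.

In both cases the spread is at most $e^{1+2m^*M}$. Average $\lceil Qe^{1+2m^*M}\rceil$ independent copies.

Each call makes $Q^2\exp(O(n^\omega\log n))$ recursive calls. Each level removes an orbit, so the depth is at most $R$. Finally, take the product over the components of the whole graph, and average $\lceil4e/\varepsilon^2\rceil$ copies. By Chebyshev's inequality, the weight is within $\varepsilon Z$ of $Z$ with probability at least $3/4$.

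*Part 2.* We use the following consequence of Dinur's quasilinear PCP theorem [11] and the linear-size reductions of [20]. There are constants $D\ge2$ and $\gamma>0$ such that a 3-CNF with $k$ clauses can be converted in polynomial time into a number $\theta$ and a loopless graph $H$, with degrees at most $D$ and $E\le k\,(\log k)^{O(1)}$ edges. The maximum cut of $H$ is at least $\theta$ if the formula is satisfiable, and at most $\theta-\gamma E$ otherwise.

**A path to copy.** Fix one large dataset, and take $\mathcal C$ and $K$ from Lemma 4 for the incidence graph. Write $S(u)=\operatorname{supp}u\setminus K$, so $|S(u)|\ge\omega\ge1$ on $\mathcal C$. By its invariance, $\mathcal C$ contains two nodes with disjoint sets $S$.

Let $q_0,\dots,q_r$ be a shortest path in $\mathcal C$ subject to $S(q_0)\cap S(q_r)=\emptyset$. Then $r\ge1$, and minimality gives
$$S(q_i)\not\subseteq S(q_0)\ \text{ for }i>0,\qquad S(q_i)\not\subseteq S(q_r)\ \text{ for }i<r.\tag{1}$$
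After reversing the path if necessary, some $q_i$ with $i>0$ is a factor.

**The embedding.** Replace each object outside $K$ by its own pool of $\nu$ objects of the same class. Pad the classes to a common size $n=O(\nu)$.

For each half-edge of $H$, choose a uniform object from each pool. This maps the path to a path in the new incidence graph. Half-edges at the same vertex share their choices on $S(q_0)$. The two halves of an edge share their choices on $S(q_r)$. All other choices are independent.

Images of different nodes $q_i$ are distinct, because the pools are disjoint. Say that two half-edges *collide* if they give the same image to some $q_i$ other than an end they are meant to share. If they share neither a vertex nor an edge, this has probability at most $(r+1)\nu^{-\omega}$. Otherwise it has probability at most $(r+1)/\nu$, by (1). So a given half-edge collides with probability at most
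$$(r+1)\big(2E\nu^{-\omega}+D/\nu\big).$$
Choose $\nu=O(E^{1/\omega})$ to make this at most $\gamma/200$.

Delete every edge that has a colliding half, and call the result $H'$. With probability at least $24/25$, at most $\gamma E/4$ edges are lost. The remaining paths form a subdivision of $H'$, ignoring isolated vertices. Every subdivided edge has an interior factor. Choose one on each edge and call it the *cut factor*.

**The instance.** Restrict each factor of the subdivision to its neighbors in the subdivision, and set all other factors to zero. Let $J=4(2r+3)/\gamma$.

By Lemma 3, a weight at most $8J$ and suitable priors make a cut factor contribute exactly $J\cdot\mathbf 1\{x_u\ne x_v\}$, where $u,v$ are its neighbors. Give every other factor of the subdivision weight $-8D^3J$, and average Lemma 3 over the pairs of its neighbors. It then contributes $0$ if its neighbors agree, and at most $-DJ$ otherwise. A factor with one neighbor is cancelled by a prior.

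Removing the cut factors leaves one connected piece for each vertex. If a piece is not constant, making it constant gains at least $DJ$ within it and loses at most $DJ$ at its cut factors. So the maximum energy is $J\cdot\operatorname{maxcut}(H')$.

The subdivision has at most $(2r+1)E$ variables. Give the other variables prior $0$, and let $Z'$ be $Z$ divided by the known power of $2$ that they contribute. Then
$$J\operatorname{maxcut}(H')\le\log Z'\le J\operatorname{maxcut}(H')+(2r+1)E.$$
An estimate of $Z$ within a factor $2$ therefore locates $\operatorname{maxcut}(H)$ in an interval of length at most $\gamma E/2$. This decides satisfiability. Rounding the weights and priors to $O(\log n)$ bits does not affect the decision.

A polynomial-time estimator would thus put $\mathsf{NP}$ in $\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. Since $n=O(E^{1/\omega})$, an estimator running in time $\exp(n^{\omega-\eta})$ would decide 3-SAT in randomized time $2^{o(k)}$. By the sparsification lemma [14], this contradicts the randomized exponential time hypothesis. ∎
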